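# A Short Proof of Global Convergence for One-Step Convex Clustering Paths via Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARP algorithm of Weylandt, Nagorski, and Allen approximates the convex clustering solution path by taking one ADMM step per regularization level. Their main theorem states that its primal and dual paths converge to the exact paths in the Hausdorff metric. We give a short, self-contained proof which needs neither a linear convergence rate nor Lipschitz solution paths. A single identity shows that each step moves strictly closer to the current solution set, and compactness then keeps the iterates in an arbitrarily thin tube around the path. The proof covers all non-negative weights, all $\ell_q$ fusion penalties, non-unique dual solutions, and the stopping rule. We also correct the dual initialization printed with the algorithm.

*Keywords:* Convex Clustering, Algorithmic Regularization, ADMM, Solution Paths, Hausdorff Convergence

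## 1 Introduction

Convex clustering groups observations by shrinking their estimated centroids toward one another (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). Varying the amount of shrinkage produces a path of clusterings, and building a dendrogram requires this path on a very fine grid. Solving a separate optimization problem at each grid point is expensive.

Weylandt et al. (2020) avoid this cost with CARP, which performs a single step of the Alternating Direction Method of Multipliers (ADMM) at each grid point. Their Theorem 1 states that the exact path is nonetheless recovered as the grid is refined. Their argument is quantitative: it combines a linear convergence theorem for the ADMM with a Lipschitz bound on the solution path, and then unrolls an error recursion.

Our contribution is a proof that dispenses with all three steps. It uses only elementary convex analysis and compactness. We also settle two points in the statement, namely how the dual variable must be initialized and what the dual path is when the dual solution is not unique.

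Section 2 reviews convex clustering and its dual. Section 3 states the results and discusses related work, and Section 4 concludes. Complete proofs follow in the Supplementary Materials, where Section A contains the whole proof of the main theorem.

## 2 Convex Clustering and Its Dual

Fix data $X\in\mathbb R^{n\times p}$, weights $w_l\ge0$, and $q\in[1,\infty]$ with conjugate exponent $q^*$. Let $D$ be the matrix that forms pairwise differences of rows. Its rows of weight zero may be kept or dropped. We write $\|\cdot\|$ for the Frobenius norm and $\Pi_C$ for projection onto a closed convex set $C$. For $\lambda\ge0$, the convex clustering solution is
$$\hat U_\lambda=\arg\min_U\ \tfrac12\|X-U\|^2+\lambda P(DU),\qquad P(V)=\sum_l w_l\|V_{l\cdot}\|_q .$$

The penalty $P$ is the support function of the compact convex set $B=\{Z:\|Z_{l\cdot}\|_{q^*}\le w_l\text{ for all }l\}$. Consequently,
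$$
\begin{aligned}
V=\operatorname{prox}_{\lambda P}(V+Z)&\iff Z\in\partial(\lambda P)(V)\\
&\iff Z\in\lambda B\ \text{ and }\ \langle Z,V\rangle=\lambda P(V)\\
&\iff Z=\Pi_{\lambda B}(V+Z).
\end{aligned}\tag{1}
$$

The dual problem minimizes $\frac12\|X-D^TZ\|^2$ over $Z\in\lambda B$. Its solution set $\mathcal Z_\lambda$ is non-empty, compact, and convex, and is characterized by the first-order condition
$$Z\in\lambda B,\qquad \langle Z,DU\rangle=\lambda P(DU),\qquad\text{where }U=X-D^TZ.\tag{2}$$
By (1), this condition gives $0\in U-X+D^T\partial(\lambda P)(DU)$, so $U=\hat U_\lambda$. Hence
$$\mathcal Z_\lambda=\{Z\in\lambda B:\ D^TZ=X-\hat U_\lambda\}.\tag{3}$$
In particular, $\hat U_0=X$ and $\mathcal Z_0=\{0\}$. Since $D^T$ usually has a kernel, $\mathcal Z_\lambda$ need not be a single point.

## 3 Global Convergence of CARP Paths

CARP has an initial level $\epsilon>0$ and a step size $t>1$. We start it at the exact solution for $\lambda=0$.

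> **Algorithm 1 (CARP).** Set $U^{(0)}=X$, $V^{(0)}=DX$, $Z^{(0)}=0$, and $\gamma^{(k)}=\epsilon t^k$. For $k=0,1,\dots$:
>
> (i) $U^{(k+1)}=(I+D^TD)^{-1}\big(X+D^T(V^{(k)}-Z^{(k)})\big)$
>
> (ii) $V^{(k+1)}=\operatorname{prox}_{\gamma^{(k)}P}\big(DU^{(k+1)}+Z^{(k)}\big)$
>
> (iii) $Z^{(k+1)}=Z^{(k)}+DU^{(k+1)}-V^{(k+1)}$
>
> Return the iterates with $k\le K$, where $K$ is the first index with $V^{(K)}=0$, or $K=\infty$ if there is none.

**Theorem 1** (Weylandt et al., 2020). *Let $k$ range over the returned iterates and $\lambda$ over $[0,\infty)$. As $(t,\epsilon)\to(1,0)$,*
$$\max\Big\{\sup_\lambda\inf_k\|U^{(k)}-\hat U_\lambda\|,\ \sup_k\inf_\lambda\|U^{(k)}-\hat U_\lambda\|\Big\}\to0,$$
$$\max\Big\{\sup_\lambda\inf_k\operatorname{dist}(Z^{(k)},\mathcal Z_\lambda),\ \sup_k\inf_\lambda\operatorname{dist}(Z^{(k)},\mathcal Z_\lambda)\Big\}\to0.$$

No relation between $t$ and $\epsilon$ is assumed. Whenever the dual solution $\hat Z_\lambda$ is unique, $\operatorname{dist}(Z^{(k)},\mathcal Z_\lambda)$ is exactly the quantity $\|Z^{(k)}-\hat Z_\lambda\|$ of the original statement.

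The proof, given in Section A, rests on three observations:

1. An ADMM step strictly reduces any positive distance to the current solution set.
2. The solution set moves continuously with $\lambda$.
3. By compactness, a step followed by a small change of $\lambda$ cannot leave a tube of given radius around these sets.

### 3.1 Initialization and the Choice of Dual Path

The outline of the original proof also starts from the exact solution at $\lambda=0$, but the printed algorithm sets $Z^{(0)}=DX$. This choice creates an initial transient, which must be discarded for the theorem to hold.

**Proposition 1.** *Suppose that $Z^{(0)}=DX$ and that the exact path is not constant, that is, $P(DX)>0$.*

*(a) Both limits in Theorem 1 can fail.*

*(b) Both limits hold when $k$ is restricted to $m\le k\le K$, for any integers $m=m(t,\epsilon)\to\infty$ with $\epsilon t^m\to0$. In particular, the two $\sup_\lambda\inf_k$ terms tend to zero without any restriction.*

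One admissible choice is $m=\lfloor\min\{\log(1/\epsilon),1/(t-1)\}\rfloor$.

When the dual is not unique, one may ask for convergence to a single curve of dual solutions. An arbitrary curve will not do. If the positively weighted pairs contain a cycle, the sets $\mathcal Z_\lambda$ grow without bound, while the iterates stay bounded (see (7) below). CARP does, however, select a curve of its own.

**Proposition 2.** *There is a continuous path $\lambda\mapsto\hat Z_\lambda\in\mathcal Z_\lambda$, independent of $(t,\epsilon)$, such that Theorem 1 and Proposition 1(b) hold with $\|Z^{(k)}-\hat Z_\lambda\|$ in place of $\operatorname{dist}(Z^{(k)},\mathcal Z_\lambda)$.*

These two complements are proved in Sections B and C. Theorem 1 depends on neither.

### 3.2 Related Work

One-step ADMM paths were proposed by Hu et al. (2016). The only earlier proof of Theorem 1 that we know of is that of Weylandt et al. (2020), summarized by Weylandt (2019), who takes the linear rate from Deng and Yin (2016). We keep their strategy of tracking the path from $\lambda=0$, but use none of their lemmas. The closest general results we know are those of Simonetto (2017) and Dall'Anese et al. (2019) on time-varying averaged operators. These bound an average of fixed-point residuals, and assume contraction in order to bound the error of each iterate.

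Our ingredients have classical sources. The variable $V+Z$ used below is the Douglas–Rachford form of the ADMM (Gabay, 1983; Eckstein and Bertsekas, 1992), and the identity in Lemma 1 is an instance of the firm non-expansiveness shown by Lions and Mercier (1979). Chi and Lange (2015) derive the dual problem and the continuity of the primal path. The translation argument in Lemma 2 is of the kind used in parametric programming (Bank et al., 1982). Lemma 3 is a discrete instance of the principle that slowly varying systems stay near their attracting sets (Kelemen, 1986; Pomet and Praly, 1988).

The curve in Proposition 2 is the sweeping process of Moreau (1977), constructed by his catching-up method. The use of o-minimality to bound the length of such curves is due to Daniilidis and Drusvyatskiy (2017).

## 4 Discussion

Global convergence of CARP follows from strict decrease and continuity alone. The proof of Theorem 1 uses no property of the matrix $D$, so it applies equally to the fused lasso and trend filtering signal approximators. It also applies to any increasing, unbounded schedule whose mesh tends to zero on bounded intervals. Like the theorem itself, the argument is qualitative, and it gives no rate of convergence in $(t,\epsilon)$.

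# Supplementary Materials

## A Proof of Theorem 1

We first express one ADMM step in terms of a single variable. Given $\lambda\ge0$ and $S$, put
$$Z=\Pi_{\lambda B}S,\qquad V=S-Z,\qquad U^+=(I+D^TD)^{-1}\big(X+D^T(V-Z)\big),\qquad T_\lambda S=DU^++Z.\tag{4}$$
The map $(\lambda,S)\mapsto T_\lambda S$ is continuous, because $\Pi_{\lambda B}S=\lambda\Pi_B(S/\lambda)$ for $\lambda>0$ and $B$ is bounded. In this variable, the exact solutions form the compact convex set
$$F_\lambda=D\hat U_\lambda+\mathcal Z_\lambda .$$

**Lemma 1** (Strict Error Decrease). *Let $\hat Z\in\mathcal Z_\lambda$ and $\hat S=D\hat U_\lambda+\hat Z$. In the notation of (4), each of*
$$u=U^+-\hat U_\lambda,\qquad v=V-D\hat U_\lambda,\qquad z=Z-\hat Z,\qquad T_\lambda S-\hat S$$
*has norm at most $\|S-\hat S\|$. The last of these inequalities is strict unless $S\in F_\lambda$.*

*Proof.* By (1), (2), and monotonicity of the subdifferential, $\langle v,z\rangle\ge0$. Since $S-\hat S=v+z$, this bounds $\|v\|$ and $\|z\|$.

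By (3) and (4), $u=D^T(v-z-Du)$ and $T_\lambda S-\hat S=Du+z$. The first relation gives $\langle Du+z,\,v-Du\rangle=\|u\|^2+\langle v,z\rangle$. Expanding the square of $v+z=(Du+z)+(v-Du)$ therefore yields
$$\|S-\hat S\|^2=\|T_\lambda S-\hat S\|^2+\|v-Du\|^2+2\|u\|^2+2\langle v,z\rangle ,$$
which proves the other two bounds. If $\|T_\lambda S-\hat S\|=\|S-\hat S\|$, then $u=0$ and $v=0$, so $D^Tz=0$. In that case $Z\in\mathcal Z_\lambda$ by (3), and $S\in F_\lambda$. ∎

**Lemma 2** (Continuity of Solution Paths). *The path $\hat U_\lambda$ is continuous, and $\mathcal Z_\lambda$ and $F_\lambda$ are continuous in the Hausdorff metric. There is a smallest $\lambda^*\ge0$ with $P(D\hat U_{\lambda^*})=0$. For $\lambda\ge\lambda^*$, we have $\hat U_\lambda=\hat U_{\lambda^*}$ and $\mathcal Z_\lambda\supseteq\mathcal Z_{\lambda^*}$.*

*Proof.* Let $\mu_j\to\lambda$ and take any $Z_j\in\mathcal Z_{\mu_j}$. This sequence is bounded and condition (2) is closed, so all its limit points lie in $\mathcal Z_\lambda$. Thus $\operatorname{dist}(Z_j,\mathcal Z_\lambda)\to0$, and $\hat U_{\mu_j}\to\hat U_\lambda$ by (3). If $\mathcal Z_\lambda$ is a single point, this proves continuity.

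In general, since $\mathcal Z_\lambda$ is compact, it remains to show that $\operatorname{dist}(Z,\mathcal Z_{\mu_j})\to0$ for each $Z\in\mathcal Z_\lambda$. Arguing along subsequences, we may assume $Z_j\to Z'\in\mathcal Z_\lambda$. For $0<\theta<1$, put
$$Y_j=Z_j+\theta(Z-Z')\ \longrightarrow\ Y=(1-\theta)Z'+\theta Z .$$
The set $\lambda B$ is defined by finitely many constraints $g(\cdot)\le\lambda w_l$. Here $g$ is linear if $q\in\{1,\infty\}$, and is a strictly convex norm of row $l$ otherwise. For each constraint there are two cases.

- If $g(Y)<\lambda w_l$, then $g(Y_j)<\mu_jw_l$ for large $j$.
- If $g(Y)=\lambda w_l$, convexity forces $g(Z)=g(Z')=g(Y)$. Then $g(Z-Z')=0$, by linearity or strict convexity, and so $g(Y_j)=g(Z_j)\le\mu_jw_l$.

Also $D^TY_j=D^TZ_j$, so (3) gives $Y_j\in\mathcal Z_{\mu_j}$ for large $j$. Hence $\limsup_j\operatorname{dist}(Z,\mathcal Z_{\mu_j})\le(1-\theta)\|Z-Z'\|$, and we let $\theta\to1$.

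Finally, the sets $\lambda B$ increase to the subspace $\operatorname{span}B$. For large $\lambda$ they therefore contain a minimizer of $\|X-D^TZ\|$ over that subspace. Then $D\hat U_\lambda\perp B$, that is, $P(D\hat U_\lambda)=0$. By continuity there is a smallest level $\lambda^*$ with this property. Any $Z$ satisfying (2) at $\lambda^*$ also satisfies it at every larger level. ∎

Now put $S^{(k)}=V^{(k)}+Z^{(k)}$ and $\gamma^{(-1)}=0$. By (1), applying (4) to $S^{(k)}$ at level $\gamma^{(k-1)}$ produces $Z^{(k)}$, $V^{(k)}$, $U^{(k+1)}$, and
$$S^{(k+1)}=T_{\gamma^{(k-1)}}S^{(k)}.\tag{5}$$
This holds for $k\ge1$ under any initialization, and for $k=0$ when $Z^{(0)}=0$. We let the recursion continue past $K$ and define
$$\lambda_k=\min\{\gamma^{(k-1)},\lambda^*\},\qquad d_k=\operatorname{dist}(S^{(k)},F_{\lambda_k}).$$
Note that $0\le\lambda_{k+1}-\lambda_k\le\delta$, where $\delta=\max\{\epsilon,(t-1)\lambda^*\}\to0$.

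**Lemma 3** (Invariant Tube). *Fix $\eta>0$. For all $(t,\epsilon)$ sufficiently close to $(1,0)$ and all $k$ satisfying (5), $d_k\le\eta$ implies $d_{k+1}\le\eta$.*

*Proof.* If $\gamma^{(k-1)}\ge\lambda^*$, then $F_{\lambda_k}=F_{\lambda_{k+1}}\subseteq F_{\gamma^{(k-1)}}$, and Lemma 1 gives $d_{k+1}\le d_k$. At every other step, $S^{(k+1)}=T_{\lambda_k}S^{(k)}$. So if the lemma fails, there are points $S_j$ and levels $\mu_j,\mu_j'\in[0,\lambda^*]$ with $\mu_j'-\mu_j\to0$ and
$$\operatorname{dist}(S_j,F_{\mu_j})\le\eta<\operatorname{dist}(T_{\mu_j}S_j,F_{\mu_j'}).$$
The pairs $(\mu_j,S_j)$ are bounded. By Lemma 2 and continuity of $T$, any limit point $(\mu,S)$ satisfies
$$\operatorname{dist}(S,F_\mu)\le\eta\le\operatorname{dist}(T_\mu S,F_\mu).$$
Since $\eta>0$, this contradicts Lemma 1 with $\hat S=\Pi_{F_\mu}S$. ∎

**Proof of Theorem 1.** Since $d_0=0$, Lemma 3 gives $\sup_kd_k\to0$. Lemma 1, applied with the point of $F_{\lambda_k}\subseteq F_{\gamma^{(k-1)}}$ nearest to $S^{(k)}$, gives
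$$\max\big\{\|U^{(k+1)}-\hat U_{\lambda_k}\|,\ \|V^{(k)}-D\hat U_{\lambda_k}\|,\ \operatorname{dist}(Z^{(k)},\mathcal Z_{\lambda_k})\big\}\le d_k.\tag{6}$$
As $U^{(0)}=\hat U_0$ and $\hat U_\lambda$ is uniformly continuous, it follows that
$$\sup_k\big(\|U^{(k)}-\hat U_{\lambda_k}\|+\operatorname{dist}(Z^{(k)},\mathcal Z_{\lambda_k})\big)\to0.\tag{7}$$
This controls both $\sup_k\inf_\lambda$ terms.

Next we check that the algorithm does not stop early. If $K=\infty$, the returned levels $\lambda_k$ reach $\lambda^*$. If $K<\infty$, then (6) gives $\|D\hat U_{\lambda_K}\|\le d_K\to0$. This forces $\lambda_K\to\lambda^*$, because $D\hat U_\lambda$ is continuous and non-zero on $[0,\lambda^*)$.

The returned levels start at $0$ and have gaps at most $\delta$, so every $\lambda\in[0,\lambda^*]$ is within $o(1)$ of one of them, uniformly in $\lambda$. By (7) and uniform continuity of $\hat U_\lambda$ and $\mathcal Z_\lambda$ on $[0,\lambda^*]$, both $\sup_\lambda\inf_k$ terms tend to zero over this interval. By Lemma 2, the infima at any $\lambda>\lambda^*$ are no larger than those at $\lambda^*$. ∎

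## B Proof of Proposition 1

(a) Take $X=(1,-1)^T$, $D=(1,-1)$, and $w_1=1$. Then $\hat U_\lambda=(1-\lambda)_+X$ and $\mathcal Z_\lambda=\{\min(\lambda,1)\}$. The iterate $Z^{(0)}=2$ is at distance $1$ from the dual path. For small $\epsilon$,
$$U^{(1)}=\tfrac13X,\qquad V^{(1)}=\tfrac83-\epsilon,\qquad Z^{(1)}=\epsilon,\qquad U^{(2)}=\big(\tfrac{11}9-\tfrac23\epsilon\big)X,$$
so the distance from $U^{(2)}$ to the primal path tends to $\frac29\|X\|$.

(b) The matrix $M=D(I+D^TD)^{-1}D^T$ is symmetric with eigenvalues in $[0,1)$. Direct substitution gives $T_0S=DX+M(S-DX)$ and $S^{(1)}=DX+(I-M)DX$. By (5) and continuity, for each fixed $k\ge1$, both $S^{(k)}$ and $V^{(k)}$ converge to
$$\big(I+M^{k-1}(I-M)\big)DX$$
as $(t,\epsilon)\to(1,0)$. This limit is non-zero, as is $V^{(0)}$, so $K\to\infty$.

Moreover, $d_k\to\|M^{k-1}(I-M)DX\|$, which is below any given $\eta>0$ at some fixed index $k_0$. For $(t,\epsilon)$ near $(1,0)$, Lemma 3 then gives $d_k\le\eta$ for all $k\ge k_0$. Hence $\sup_{k\ge m-1}d_k\to0$, and $d_K\to0$ when $K$ is finite.

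As in Section A, (7) now holds over $k\ge m$, and the largest returned level tends to $\lambda^*>0$. Since $\lambda_m\to0$, we eventually have $m\le K$, and the levels with $m\le k\le K$ become dense in $[0,\lambda^*]$. The proof ends as before. ∎

## C Proof of Proposition 2

Let $A_0=DX$ and $A_{k+1}=\Pi_{F_{\lambda_{k+1}}}A_k$. We show that this sequence has bounded length, that it converges to a fixed curve, and that CARP follows it. Write $d_H$ for the Hausdorff distance, and let $\omega$ be the maximum of $d_H(F_\lambda,F_\mu)$ over $\lambda,\mu\in[0,\lambda^*]$ with $|\lambda-\mu|\le\delta$. By Lemma 2, $\omega\to0$.

**Bounded length.** By (2), the family $F_\lambda$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). For $q\in\{1,2,\infty\}$ it is simply semi-algebraic. We use two standard facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 3 and 6).

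- A definable family of non-empty sets has a definable selection.
- For a definable family of real functions $f_t$ on an interval, there is an $N$ such that, for each $t$, the interval splits into at most $N$ points and subintervals on which $f_t$ is monotone. A uniformly bounded definable family thus has uniformly bounded total variation.

For $\lambda\in[0,\lambda^*]$, put $\lambda'=\min\{t\lambda,\lambda^*\}$ and $\sigma(\lambda,\Theta)=\max_{S\in F_\lambda}\langle\Theta,S\rangle$. Let $R$ bound the norms of all points of these sets. Since the sets are compact and convex,
$$d_H(F_\lambda,F_{\lambda'})=\max_{\|\Theta\|\le1}|\sigma(\lambda',\Theta)-\sigma(\lambda,\Theta)|.$$
Choose a maximizer $\Theta_t(\lambda)$ definably in $(t,\lambda)$, and set $f_t(\lambda)=\sigma(\lambda,\Theta_t(\lambda))$. As $\sigma$ is $R$-Lipschitz in $\Theta$,
$$d_H(F_\lambda,F_{\lambda'})\le|f_t(\lambda')-f_t(\lambda)|+R\,\|\Theta_t(\lambda')-\Theta_t(\lambda)\|.$$
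The total variations of $f_t$ and $\Theta_t$ are bounded uniformly in $t$. Also $\lambda_{k+1}=\lambda_k'$ for $k\ge1$, and $\|A_1-A_0\|\le2R$. Summing gives $\sum_k\|A_{k+1}-A_k\|\le L$, with $L$ independent of $(t,\epsilon)$.

**The limit curve.** For any $Y$, the projection inequality gives $\langle A_k-A_{k+1},\,\Pi_{F_{\lambda_{k+1}}}Y-A_{k+1}\rangle\le0$. Expanding squares and applying the Cauchy–Schwarz inequality, we obtain
$$\|Y-A_{k+1}\|^2\le\|Y-A_k\|^2+2\|A_{k+1}-A_k\|\operatorname{dist}(Y,F_{\lambda_{k+1}}).\tag{8}$$
Define a step function by $A(\lambda)=A_k$ on $[\lambda_k,\lambda_{k+1})$, with $A(\lambda^*)$ the eventual value of $A_k$. Let $\tilde A$ and $\tilde\omega$ correspond to a second parameter pair.

The two functions agree at $0$. Apply (8) at each jump of either function, in increasing order and treating simultaneous jumps one at a time, with $Y$ the current value of the other function. At a jump of $A$ the distance in (8) is at most $\tilde\omega$, and at a jump of $\tilde A$ it is at most $\omega$. Thus
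$$\sup_\lambda\|A(\lambda)-\tilde A(\lambda)\|^2\le2L(\omega+\tilde\omega).$$
So $A(\lambda)$ converges uniformly to a curve $\hat S_\lambda$ as $(t,\epsilon)\to(1,0)$. The jumps of $A$ and the distances $\operatorname{dist}(A(\lambda),F_\lambda)$ are at most $\omega$, so $\hat S_\lambda$ is continuous and lies in $F_\lambda$. Set $\hat Z_\lambda=\hat S_\lambda-D\hat U_\lambda$ on $[0,\lambda^*]$, and $\hat Z_\lambda=\hat Z_{\lambda^*}$ beyond it.

**Tracking.** Take $m=0$ in the setting of Theorem 1, and $m$ as given in the setting of Proposition 1(b). For $k\ge m$, Lemma 1 gives $\|S^{(k+1)}-A_k\|\le\|S^{(k)}-A_k\|$. Using (8) with $Y=S^{(k+1)}$ and summing,
$$\sup_{k\ge m}\|S^{(k)}-A_k\|^2\le\|S^{(m)}-A_m\|^2+2L\sup_{k\ge m}d_k\to0 .$$
The first term on the right tends to zero because $d_m\to0$ and $F_{\lambda_m}\to\{DX\}$. By Lemma 1 again,
$$\sup_{k\ge m}\|Z^{(k)}-\hat Z_{\lambda_k}\|\le\sup_{k\ge m}\|S^{(k)}-\hat S_{\lambda_k}\|\to0 .$$
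The levels with $m\le k\le K$ become dense in $[0,\lambda^*]$, and $\hat Z_\lambda$ is continuous and constant beyond $\lambda^*$. Hausdorff convergence follows. ∎

## References

Bank, B., J. Guddat, D. Klatte, B. Kummer, and K. Tammer (1982). *Non-Linear Parametric Optimization*. Akademie-Verlag.

Chi, E. C. and K. Lange (2015). "Splitting Methods for Convex Clustering." *Journal of Computational and Graphical Statistics* 24, 994–1013.

Dall'Anese, E., A. Simonetto, and A. Bernstein (2019). "On the Convergence of the Inexact Running Krasnosel'skii–Mann Method." arXiv:1904.08469.

Daniilidis, A. and D. Drusvyatskiy (2017). "Sweeping by a Tame Process." *Annales de l'Institut Fourier* 67.

Deng, W. and W. Yin (2016). "On the Global and Linear Convergence of the Generalized Alternating Direction Method of Multipliers." *Journal of Scientific Computing* 66, 889–916.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

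Eckstein, J. and D. P. Bertsekas (1992). "On the Douglas–Rachford Splitting Method and the Proximal Point Algorithm for Maximal Monotone Operators." *Mathematical Programming* 55, 293–318.

Gabay, D. (1983). "Applications of the Method of Multipliers to Variational Inequalities." In *Augmented Lagrangian Methods*. North-Holland.

Hocking, T. D., A. Joulin, F. Bach, and J.-P. Vert (2011). "Clusterpath: An Algorithm for Clustering using Convex Fusion Penalties." *ICML 2011*, 745–752.

Hu, Y., E. C. Chi, and G. I. Allen (2016). "ADMM Algorithmic Regularization Paths for Sparse Statistical Machine Learning." In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer. arXiv:1504.06637.

Kelemen, M. (1986). "A Stability Property." *IEEE Transactions on Automatic Control* 31, 766–768.

Lindsten, F., H. Ohlsson, and L. Ljung (2011). "Clustering using Sum-of-Norms Regularization: With Application to Particle Filter Output Computation." *IEEE SSP 2011*, 201–204.

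Lions, P.-L. and B. Mercier (1979). "Splitting Algorithms for the Sum of Two Nonlinear Operators." *SIAM Journal on Numerical Analysis* 16, 964–979.

Moreau, J. J. (1977). "Evolution Problem Associated with a Moving Convex Set in a Hilbert Space." *Journal of Differential Equations* 26, 347–374.

Pelckmans, K., J. de Brabanter, B. de Moor, and J. Suykens (2005). "Convex Clustering Shrinkage." *PASCAL Workshop on Statistics and Optimization of Clustering*.

Pomet, J.-B. and L. Praly (1988). "A Result on Robust Boundedness." *Systems & Control Letters* 10, 83–92.

Simonetto, A. (2017). "Time-Varying Convex Optimization via Time-Varying Averaged Operators." arXiv:1704.07338.

Weylandt, M. (2019). "Dynamic Visualization and Fast Computation for Convex Clustering via Algorithmic Regularization." Slides, Joint Statistical Meetings.

Weylandt, M., J. Nagorski, and G. I. Allen (2020). "Dynamic Visualization and Fast Computation for Convex Clustering via Algorithmic Regularization." *Journal of Computational and Graphical Statistics* 29, 87–96. arXiv:1901.01477.

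Wilkie, A. J. (1996). "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function." *Journal of the American Mathematical Society* 9, 1051–1094.
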